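# The Leading-Order Rate Loss from Slightly Noisy Transmitter CSI on a Block Fading Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite blocklength bounds for water-filling over a block fading Gaussian channel assume that the transmitter knows the gains exactly. We determine how far this assumption can be relaxed. The receiver knows the gains. The transmitter sees them in independent Gaussian noise of small variance $s$, and the receiver does not know these estimates. The coherence length is fixed. The gains are i.i.d., with a finite second moment and a positive, continuously differentiable density near the water-filling cutoff.

Under a peak codeword power constraint, we prove that the maximal rate at blocklength $n$ and fixed error probability is

$$\mathbf C-\kappa\,s\ln(1/s)+O(s+n^{-1/2})\quad\text{nats per channel use}.$$

Here $\mathbf C$ is the water-filling capacity and $\kappa$ is one sixth of the density of the power gain at the cutoff. The converse covers all encoders, causal or not. Hence the back-off from $\mathbf C$ remains $O(n^{-1/2})$ if and only if $s=O(1/(\sqrt n\ln n))$. The same formula holds for energy harvesting with i.i.d. finite-variance arrivals and an unlimited buffer, and the same constant governs the capacity under an average power constraint. The logarithm disappears if the receiver knows the estimates.

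**Index Terms:** Block fading, imperfect channel state information, water-filling, finite blocklength, energy harvesting, channel reciprocity.

## I. Introduction

A wireless transmitter with channel state information (CSI) can move its energy from weak fading blocks to strong ones. With exact CSI at both ends, the best long-run allocation is water-filling [2]. Delay limits the codeword length $n$, and finite blocklength analysis [3] measures the resulting loss of rate.

Deekshith, Shenoy and Sharma [1] gave such an analysis for the block fading channel under peak, average and energy harvesting power constraints. Their bounds lie within $O(n^{-1/2})$ of the water-filling capacity. They assume exact CSI, name feedback and channel reciprocity as the two ways to obtain it, and leave the effect of estimation errors for later work.

In this work we find how large the estimation error may be before an $O(n^{-1/2})$ back-off becomes impossible. The two methods of acquisition turn out to differ. With feedback, the receiver knows the value on which the transmitter acts. With reciprocity, the transmitter makes its own noisy measurement, so the receiver does not know the amplitude of the signal it is decoding. We show that this ignorance costs an extra logarithmic factor, and we compute its coefficient.

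Earlier work gives the following. When the transmitter's CSI is a function of the receiver's, Caire and Shamai [4] showed that a Gaussian codebook with power control achieves capacity. Second-order rates for discrete channels with the state known at both ends are in [5]. When the transmitter's CSI is private, capacity is an optimization over Shannon strategies [6], or over Gelfand–Pinsker auxiliaries [7] in the non-causal case. We know of no solution of either optimization for our channel.

The closest work is that of Kramer [8]. It derives achievable rates for private transmitter CSI from the generalized mutual information, using one codebook whose amplitude follows the estimate. Our codes have this form. The natural upper bound reveals the estimate to the receiver, and by Proposition 1 below it cannot detect the logarithm. The corresponding accuracy question for receiver CSI was studied by Lapidoth and Shamai [9].

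Our contributions, for small error variance $s$ and under the assumptions of Section II, are these.

- We prove lower and upper bounds on the maximal rate whose $s\ln(1/s)$ terms agree, under each of the three constraints of [1]. The lower bounds use causal encoders. The upper bounds allow arbitrary non-causal encoders.
- We deduce the capacity up to $O(s)$. For the peak and energy harvesting constraints, we also deduce the exact order of accuracy that an $O(n^{-1/2})$ back-off requires.
- We show that the natural extension of the scheme in [1] is suboptimal. Substituting the estimate into the water-filling rule, with a Gaussian codebook, loses at least $3/2$ times as much mutual information as necessary, to leading order.

The converse draws on several known tools: conditioning on a good event (see [10]), the reverse hypercontractive Fano inequality of Liu, van Handel and Verdú [11], the Gelfand–Pinsker single-letterization [7], and the I-MMSE identity [12]. The new step is a Hardy-type inequality for the information that the output carries about the estimation error (Lemmas 3 and 4).

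Section II gives the model. Sections III, IV and V treat the three constraints. Section VI covers capacity and moderate deviations, Section VII gives an example, and Section VIII concludes. The proofs are in the appendices.

## II. Model and Notation

### A. Channel Model

A codeword spans $B$ blocks of $n_c$ complex channel uses, so $n=Bn_c$, with $n_c$ fixed. In block $b$,

$$\mathbf Y_b=H_b\mathbf X_b+\mathbf Z_b,\qquad \hat H_b=H_b+\sqrt s\,W_b .$$

The gains $H_b$ are i.i.d. with $0<\mathbb E|H_1|^2<\infty$. The variables $\mathbf Z_b\sim\mathcal{CN}(0,I_{n_c})$ and $W_b\sim\mathcal{CN}(0,1)$ are independent of each other, across blocks, and of the gains. The receiver observes $\mathbf Y$ and $\mathbf H=(H_1,\dots,H_B)$. The transmitter observes only the estimates $\hat H_b$. There is no output feedback.

For a power $P>0$, define

$$\mathcal P(r)=(\lambda-r^{-2})^+,\qquad \mathbf C(P)=\mathbb E\ln\big(1+|H_1|^2\mathcal P(|H_1|)\big),$$

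where $\lambda$ solves $\mathbb E\mathcal P(|H_1|)=P$. Water-filling is silent below the *cutoff* $g_0=1/\lambda$ on the power gain. Put $r_0=\sqrt{g_0}$.

**Definition 1.** The power $P$ is *regular* if $H_1$ has a positive, continuously differentiable density $p_H$ in a neighbourhood of the circle $|h|=r_0$. In that case let

$$\kappa(P)=\tfrac16\,f_{|H|^2}(g_0),$$

where $f_{|H|^2}$ is the density of $|H_1|^2$.

Under Rayleigh or Rician fading every power is regular.

### B. Transmitter Model

The message $S$ is uniform on $\{1,\dots,M\}$, and the encoder may be randomized. A *causal* encoder forms $\mathbf X_b$ from $S$ and $\hat H_1,\dots,\hat H_b$. A *non-causal* encoder sees all of $\hat{\mathbf H}=(\hat H_1,\dots,\hat H_B)$ in advance. The constraints are those of [1].

1. *Peak codeword power* (**PP**): $\|\mathbf X\|^2\le n\bar P$ almost surely.
2. *Average codeword power* (**AP**): $\mathbb E[\|\mathbf X\|^2\mid S=m]\le n\bar P$ for every $m$.
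3. *Energy harvesting* (**EH**): for every $k\le n$, the first $k$ symbols have energy at most $E_1+\dots+E_k$ almost surely.

The arrivals $E_i\ge0$ are i.i.d. with mean $\bar E>0$ and variance $\sigma_E^2<\infty$. They are independent of the message and the channel, and unknown to the receiver. A causal encoder knows the arrivals so far, and a non-causal encoder knows them all.

*Goal.* Let $R_p^*$, $R_a^*$ and $R_e^*$ be the largest values of $n^{-1}\ln M$ with average error probability at most $\epsilon\in(0,1)$ under the three constraints. We seek bounds on them that are uniform in $s$.

Rates are in nats, and

$$L(s)=s\ln(1/s).$$

The positive constants $c$ and $s_0$, and those implied by $O(\cdot)$, depend only on the fading law, $n_c$, the power at which $\mathbf C$ is evaluated, and $\sigma_E^2$. The constants $c_\epsilon$ and $n_\epsilon$ may also depend on $\epsilon$. No constant depends on $s$ or $n$, and $c$ may change from line to line.

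## III. Peak Power Constrained Transmitter

**Theorem 1.** *Let $\bar P$ be regular, $0<s\le s_0$ and $n\ge n_\epsilon$. With causal encoders,*

$$R_p^*\ge \mathbf C(\bar P)-\kappa(\bar P)L(s)-cs-\frac{c_\epsilon}{\sqrt n}. \tag{1}$$

*Even with non-causal encoders,*

$$R_p^*\le \mathbf C(\bar P)-\kappa(\bar P)L(s)+cs+\frac{c_\epsilon}{\sqrt n}. \tag{2}$$

*Proof.* See Appendix A.

**Corollary 1.** *Let $\bar P$ be regular, fix $\epsilon$, and let $s=s_n\in(0,s_0]$. Then $\mathbf C(\bar P)-R_p^*$ is of order at most $n^{-1/2}$ if and only if $s_n$ is of order at most $1/(\sqrt n\ln n)$.*

*Proof.* Decrease $s_0$ so that $cs\le\kappa L(s)/2$ and $s_0<1/e$. By Theorem 1, the first condition says that $\sqrt n\,L(s_n)$ is bounded. This is equivalent to the second. ∎

The next two results identify the source of the loss.

**Proposition 1.** *Let $\bar P$ be regular, $0<s\le s_0$ and $n\ge n_\epsilon$. If the receiver also knows $\hat{\mathbf H}$, then causal encoders achieve*

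$$R_p^*\ge\mathbf C(\bar P)-cs-c_\epsilon/\sqrt n.$$

**Proposition 2.** *Let $\bar P$ be regular and $0<s\le s_0$. In a single block let $\mathbf X=\sqrt{\gamma\mathcal P(|\hat H|)}\,\mathbf U$, where $\mathbf U\sim\mathcal{CN}(0,I_{n_c})$ is independent of the channel and $\gamma$ makes the mean power $\bar P$. Then*

$$n_c^{-1}I(\mathbf U;\mathbf Y\mid H)\le \mathbf C(\bar P)-\tfrac32\kappa(\bar P)L(s)+cs .$$

*Proof of both propositions.* See Appendix E.

### A. Discussion of results

At distance $x=|H|-r_0>0$ from the cutoff, the water-filling amplitude is of order $\sqrt x$. An estimation error of variance $s$ gives this amplitude a variance of order $s/x$, which the receiver experiences as noise. The integral of $s/x$ diverges logarithmically at the cutoff.

Smoothing the amplitude over a width $w$ truncates the integral, at a cost of order $w^3$ in misallocated power. The balance is $w=s^{1/3}$, whereas direct substitution corresponds to $w=s^{1/2}$. This explains the ratio $3/2$. The same cube-root layer and logarithm occur at the edge of a trapped Bose gas [13]. The content of (2) is that no other signalling does better, including non-Gaussian inputs, discontinuous strategies and coding across blocks.

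If the fading law has no mass near the cutoff circle, the proof of (1) applies with $\kappa=0$. Thus finite-state models with no state at the cutoff do not show the effect.

## IV. Average Power Constrained Transmitter

**Theorem 2.** *Fix $\epsilon$ and suppose that $P_\epsilon=\bar P/(1-\epsilon)$ is regular. For $0<s\le s_0$ and $n\ge n_\epsilon$, with either causal or non-causal encoders,*

$$\big|R_a^*-\mathbf C(P_\epsilon)+\kappa(P_\epsilon)L(s)\big|\le cs+c_\epsilon\sqrt{\frac{\ln n}{n}} .$$

*Proof.* See Appendix B.

### A. Discussion of results

The power $P_\epsilon$ appears because the transmitter can abandon the message with probability close to $\epsilon$ and save its energy. This effect of long-term constraints is known [14]. The new term is $\kappa(P_\epsilon)L(s)$.

The upper bound in [1, Theorem 2] has leading term $\mathbf C(\bar P)$, but it is stated for a restricted class of power allocation functions of the current gain. An encoder that abandons the whole message is not of that form.

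## V. Energy Harvesting Transmitter

**Theorem 3.** *Let $\bar E$ be regular. For $0<s\le s_0$ and $n\ge n_\epsilon$, with either causal or non-causal encoders,*

$$\big|R_e^*-\mathbf C(\bar E)+\kappa(\bar E)L(s)\big|\le cs+\frac{c_\epsilon}{\sqrt n}.$$

*Proof.* See Appendix C.

### A. Discussion of results

Corollary 1 therefore holds for **EH** as well. The receiver knows neither the arrivals nor the estimates, but the two have different effects. A short saving phase, as in the save-and-transmit scheme [15], absorbs the fluctuations of the arrivals. The estimation error acts in every block, and its cost persists as $n\to\infty$.

## VI. Capacity and Moderate Deviations

Let $\mathbf C_s=\lim_{\epsilon\downarrow0}\liminf_nR^*$ be the capacity under the constraint in question.

**Theorem 4.** *Let $\bar P$ be regular, and take $\bar E=\bar P$ under **EH**. The following hold for both causal and non-causal encoders.*

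1. *Under each of the three constraints, for $0<s\le s_0$,*

$$|\mathbf C_s-\mathbf C(\bar P)+\kappa(\bar P)L(s)|\le cs .$$

2. *Under **PP** or **EH**, let $s_n\to0$ and $a_n\to0$ be positive with $na_n^2\to\infty$. Consider the least error probability with $\lceil e^{n(\mathbf C(\bar P)-a_n)}\rceil$ messages. It tends to $0$ if $\liminf a_n/L(s_n)>\kappa(\bar P)$, and to $1$ if $\limsup a_n/L(s_n)<\kappa(\bar P)$.*

*Proof.* See Appendix D.

## VII. Numerical Example

Let $H_1\sim\mathcal{CN}(0,1)$ and write $\mathrm E_1(z)=\int_z^\infty e^{-t}\,dt/t$. Then

$$\bar P=\frac{e^{-g_0}}{g_0}-\mathrm E_1(g_0),\qquad \mathbf C=\mathrm E_1(g_0),\qquad \kappa=\frac{e^{-g_0}}6 .$$

So $\kappa$ is one sixth of the fraction of blocks that water-filling uses.

| $g_0$ | $\bar P$ | $\mathbf C$ | $\kappa$ |
|---|---|---|---|
| 1 | 0.148 | 0.219 | 0.0613 |
| 0.5 | 0.653 | 0.560 | 0.1011 |
| 0.1 | 7.225 | 1.823 | 0.1508 |

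These are asymptotic coefficients. The $O(s)$ term can matter at moderate $s$, and the expansion is not uniform in $\bar P$.

## VIII. Conclusion

For regular fading and fixed coherence length, a small private estimation error at the transmitter costs $\kappa s\ln(1/s)+O(s)$ in capacity, with or without advance knowledge of the estimates. Under **PP** and **EH**, an $O(n^{-1/2})$ back-off of the kind established in [1] survives exactly up to error variance of order $1/(\sqrt n\ln n)$. We have not determined the coefficients of $s$ and $n^{-1/2}$, or the behaviour when $n_c$ grows.

## Appendix A: Proof of Theorem 1

We work at a regular power $P$, which is $\bar P$ in Theorem 1. Write $\mathbf C=\mathbf C(P)$, $\kappa=\kappa(P)$ and $d=n_c$. For a generic block put

$$r=|H|,\quad g=r^2,\quad x=r-r_0,\quad \hat r=|\hat H|,\quad w=s^{1/3},\quad \sigma=\sqrt{s/2}.$$

Let $N=\sqrt2\,\mathrm{Re}(\bar HW)/|H|$, with $N=\sqrt2\,\mathrm{Re}\,W$ if $H=0$. Given $H$, the variable $N$ is standard normal. Also

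$$|\hat r-r|\le\sqrt s|W|,\qquad 0\le\hat r-r-\sigma N\le \frac{s|W|^2}{2r}. \tag{3}$$

Fix $\rho\in(0,r_0/2)$ such that $p_H$ is positive and $C^1$ on $|x|\le\rho$. The density $f$ of $r$ is Lipschitz there, and $\kappa=f(r_0)/(12r_0)$. The function $\mathcal P$ is bounded and Lipschitz. For $0<x\le2\rho$,

$$g_0\mathcal P(r)=\frac{2x}{r_0}+O(x^2),\qquad \frac{g_0\mathcal P'(r)^2}{4\mathcal P(r)}=\frac1{2r_0x}+O(1). \tag{4}$$

For $0<v<\rho$,

$$\int_v^\rho\frac{\sigma^2}{2r_0x}f(r_0+x)\,dx=3\kappa s\ln\frac1v+O(s). \tag{5}$$

Let $\Gamma(h)=\ln(1+g\mathcal P(r))-g_0\mathcal P(r)$, so that $\mathbb E\Gamma=\mathbf C-g_0P$. Let $Q_h^0$ be the density of $\mathcal{CN}(0,(1+g\mathcal P(r))I_d)$. Since $g/(1+g\mathcal P(r))=\min(g,g_0)$, every $\mathbf x\in\mathbb C^d$ satisfies

$$\mathbb E[-\ln Q^0_h(h\mathbf x+\mathbf Z_1)]-d\ln(\pi e)\le d\,\Gamma(h)+g_0\|\mathbf x\|^2. \tag{6}$$

### A. Lower bound on rate with PP constraint

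*1) Codebook generation.* Take $t\ge1$ and $B_0=\lceil t\sqrt B\rceil$, with $B$ large enough that $B_0\le B/2$. For each message $m$ and block $b>B_0$, draw $\mathbf U_b(m)\sim\mathcal{CN}(0,I_d)$ independently.

*2) Power control.* Let $A_0(r)$ be zero for $x\le0$, equal to $\sqrt{\mathcal P(r)}$ for $x\ge w$, and the linear interpolant in between. Put $A(\cdot)=\sqrt\gamma A_0(\cdot)$, with $\gamma$ chosen so that $\mathbb EA(\hat r)^2=P$. We abbreviate $A=A(r)$ and $\hat A=A(\hat r)$.

The transmitter is silent in the first $B_0$ blocks. It then sends $\hat A_b\mathbf U_b(S)$, which has energy $J_b=\hat A_b^2\|\mathbf U_b(S)\|^2$. It halts if a block would take its total energy above $(B-B_0/2)dP$. Thus every realization of the codebook satisfies **PP**.

*3) Decoding.* Define

$$\jmath_b(m)=d\ln(1+g_bA_b^2)+\frac{\|\mathbf Y_b\|^2}{1+g_bA_b^2}-\|\mathbf Y_b-H_bA_b\mathbf U_b(m)\|^2 .$$

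The decoder looks for a unique $m$ with $\sum_{b>B_0}\jmath_b(m)>\ln(MB)$.

For a wrong message, $e^{\jmath_b(m)}$ has mean one given $(\mathbf Y,\mathbf H)$, independently across blocks. By Markov's inequality, some wrong message passes the test with probability at most $1/B$.

*4) Error analysis.* Couple the scheme with the one that never halts. In the latter, the scores $\jmath_b=\jmath_b(S)$ are i.i.d., with a mean that we call $d\mu$. The $J_b$ are i.i.d. with mean $dP$. By Lemma 1, both have third absolute moments at most $c$.

The Fuk–Nagaev inequality [16] states that centred i.i.d. variables satisfy, for $y>0$ and absolute constants $c_1,c_2>0$,

$$\mathbb P\Big[\sum_{i\le m}\xi_i\ge y\Big]\le \frac{c_1m\,\mathbb E|\xi_1|^3}{y^3}+\exp\Big(-\frac{c_2y^2}{m\,\mathbb E\xi_1^2}\Big).$$

Choose $M=\lfloor B^{-1}\exp((B-B_0)d\mu-t\sqrt B)\rfloor$. Apply the inequality to the halting event and to the event that the true score is too small. For large $B$, some codebook then satisfies

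$$\mathbb P[\text{error}]\le2e^{-t^2/c}+\frac c{\sqrt B},\qquad \frac{\ln M}n\ge\mu-\frac{ct}{\sqrt n}. \tag{7}$$

Taking $t$ large in terms of $\epsilon$ and using Lemma 1 proves (1). ∎

**Lemma 1.** *We have $\mu\ge\mathbf C-\kappa L(s)-cs$ and $\mathbb E|\jmath_b|^3+\mathbb EJ_b^3\le c$.*

*Proof.* The function $A_0^2$ is bounded and $c$-Lipschitz, and

$$0\le A_0'\le c/\sqrt w,\qquad |A_0^2-\mathcal P|\le cw\,\mathbb 1\{0\le x\le w\}.$$

Hence $\gamma=1+O(\sqrt s)$ and $|\hat A^2-A^2|\le c\sqrt s|W|$. The difference $\Delta=A^2-\mathcal P(r)$ satisfies $|\Delta|\le\lambda/2$ and $\mathbb E\Delta^2=O(s+w^3)=O(s)$.

*Moments.* We have $g/(1+gA^2)\le2/\lambda$. We also have $r|\hat A-A|\le c(1+|W|)$. If $r\le\max(2\sqrt s|W|,4r_0)$, this holds because $A(\cdot)$ is bounded. Otherwise it holds because the slope of $A(\cdot)$ between $r$ and $\hat r$ is $O(r^{-3})$. These two bounds and $\mathbb Eg<\infty$ give the moment claim.

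*Mean.* Direct calculation, using $\mathbb E\hat A^2=P$, gives

$$\mu-g_0P=\mathbb E\Big[\ln(1+gA^2)-g_0A^2+\Big(\frac g{1+gA^2}-g_0\Big)(\hat A^2-A^2)-g(\hat A-A)^2\Big].$$

For $x\le0$, the integrand equals $\Gamma-g_0(\hat A-A)^2$, since $A=\Gamma=0$.

For $x>0$, the first two terms equal $\Gamma+\ln(1+\Delta/\lambda)-\Delta/\lambda$, which is at least $\Gamma-c\Delta^2$. The third term is at most $c|\Delta|\sqrt s|W|$ in absolute value. Therefore

$$\mu\ge\mathbf C-\mathbb E[\max(g,g_0)(\hat A-A)^2]-cs .$$

We now bound the expectation. The event $|W|>s^{-1/12}$ has probability $\exp(-s^{-1/6})$ and is independent of $H$, so it contributes $O(s)$. On its complement, $|\hat r-r|\le s^{5/12}\le w/2$. There are four ranges.

- For $x<-2w$, we have $\hat A=A=0$.
- The range $|x|\le2w$ has probability $O(w)$ and squared slope $O(1/w)$. It contributes $O(s)$.
- For $x\ge\rho$, the slope is bounded. This range contributes $O(s\,\mathbb Eg)$.
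- For $2w<x<\rho$, (4) gives $gA'(r')^2\le (2r_0x)^{-1}+c(1+s^{5/12}x^{-2})$ for all $r'$ between $r$ and $\hat r$. By (3), $\mathbb E[(\hat r-r)^2\mid H]\le\sigma^2+cs^{3/2}$. By (5), this range contributes at most $3\kappa s\ln(1/w)+O(s)$.

Since $3s\ln(1/w)=L(s)$, the lemma follows. ∎

### B. Upper bound on rate with PP constraint

We prove one inequality that serves all three constraints. Take any code, causal or not, with error probability at most $\epsilon$ and $\mathbb E\|\mathbf X\|^2<\infty$. We may assume that the decoder is deterministic.

Let $\Omega$ collect the encoder's private randomness and the energy arrivals, if any. Put $K=(\mathbf H,\Omega)$. The input $\mathbf X$ is a function of $(S,\hat{\mathbf H},\Omega)$.

*1) Conditioning.* Fix $\delta\in(0,1-\epsilon)$. Let $\mathcal A$ be the event that the conditional probability of correct decoding, given $(S,K,\hat{\mathbf H})$, is at least $\delta$. Markov's inequality gives

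$$\alpha:=\mathbb P[\mathcal A]\ge1-\frac\epsilon{1-\delta}.$$

A tilde denotes quantities computed under $\tilde{\mathbb P}=\mathbb P[\,\cdot\mid\mathcal A]$. Put $\ell=D(\tilde{\mathbb P}\|\mathbb P)=\ln(1/\alpha)$. Under $\tilde{\mathbb P}$, the noise $\mathbf Z$ is still standard Gaussian and independent of $(S,K,\hat{\mathbf H})$. The output entropies below are finite by (6).

*2) A second-order Fano inequality.* This step adapts [11]. Fix $\nu\in(0,1)$ and write $\mathbf Z=\sqrt{1-\nu}\,\mathbf Z'+\sqrt\nu\,\mathbf Z''$, with independent standard Gaussian vectors. Borell's reverse hypercontractive inequality [17] states, for indicator functions $\phi$, that

$$\mathbb E\ln\mathbb E[\phi(\mathbf Z)\mid\mathbf Z']\ge\nu^{-1}\ln\mathbb E\phi(\mathbf Z).$$

Let $\mathbf Y'=\mathbf Y-\sqrt\nu\,\mathbf Z''$. Let $q(m\mid\mathbf Y',\mathbf H)$ be the probability over $\mathbf Z''$ that the decoder outputs $m$. Apply Borell's inequality to the indicator of correct decoding, for each $(S,K,\hat{\mathbf H})$ in $\mathcal A$. This gives

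$$\tilde H(S\mid\mathbf Y',K)\le-\tilde{\mathbb E}\ln q(S\mid\mathbf Y',\mathbf H)\le\nu^{-1}\ln(1/\delta).$$

The chain rule for divergence gives $\tilde H(S\mid K)\ge\ln M-\ell$. Moreover,

$$\tilde I(S;\mathbf Y'\mid K)=\tilde h(\mathbf Y'\mid K)-n\ln(\pi e(1-\nu))-\tilde I(\hat{\mathbf H};\mathbf Y'\mid S,K).$$

Adding $\sqrt\nu\,\mathbf Z''$ increases the entropy on the right and decreases the mutual information on the right. Hence

$$\ln M\le\big[\tilde h(\mathbf Y\mid K)-n\ln(\pi e)\big]-\tilde I(\hat{\mathbf H};\mathbf Y\mid S,K)+\ell+\frac1\nu\ln\frac1\delta-n\ln(1-\nu). \tag{8}$$

*3) Choice of auxiliary channel.* Let $\zeta(x)$ equal $1$ on $[2w,\rho/2]$, vanish outside $(w,\rho)$, and interpolate linearly on the two remaining intervals. On the annulus $w<x<\rho$ define

$$\psi=\frac{\zeta(x)}{2x},\qquad a=\sigma\psi,\qquad \theta=-\frac{\partial_r(r\,p_H\,\psi)}{r\,p_H}.$$

Set all three functions to zero elsewhere. Then

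$$0\le a\le s^{1/6},\qquad |\theta|+\psi^2\le \frac c{x^2},\qquad \theta-\psi^2=\frac1{4x^2}+O\Big(\frac1x\Big)\ \text{ for }2w<x<\frac\rho2. \tag{9}$$

The weight $1/(4x^2)$ is that of Hardy's inequality. Next put $\eta=s^{1/12}$, $k=1/(1+\eta)$, and

$$\chi_1(\mathbf x)=2\big(1-e^{-g_0\|\mathbf x\|^2/2}\big),\qquad \chi_2(\mathbf x)=16\big(1-e^{-g_0\|\mathbf x\|^2/4}\big)^2 .$$

These satisfy $\chi_1^2\le\chi_2\le g_0^2\|\mathbf x\|^4$. Define

$$F_h(\mathbf x)=k\sigma^2\big[(\theta-\psi^2)\chi_1(\mathbf x)-2\psi^2\chi_2(\mathbf x)\big].$$

Lemma 4 supplies a bounded function $\varphi_h$ with $\mathbb E\varphi_h(h\mathbf x+\mathbf Z_1)=F_h(\mathbf x)$. The auxiliary output density is

$$Q_h=Q_h^0\,e^{-\varphi_h+\Lambda(h)},\qquad \Lambda(h)=-\ln\int Q_h^0e^{-\varphi_h}.$$

Entropy is at most cross-entropy with $\prod_bQ_{H_b}$. By (6),

$$\tilde h(\mathbf Y\mid K)-n\ln(\pi e)\le\sum_b\tilde{\mathbb E}\big[d\Gamma(H_b)-\Lambda(H_b)+g_0\|\mathbf X_b\|^2+F_{H_b}(\mathbf X_b)\big]. \tag{10}$$

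*4) Lower bounding the information about the estimates.* Let $V_b=(S,K,\mathbf Y^{b-1},\hat H_{b+1}^B)$. The chain rule and Csiszár's sum identity give

$$\begin{aligned}
\tilde I(\hat{\mathbf H};\mathbf Y\mid S,K)
&=\sum_b\big[\tilde I(\hat H_{b+1}^B;\mathbf Y_b\mid S,K,\mathbf Y^{b-1})+\tilde I(\mathbf X_b;\mathbf Y_b\mid V_b)\big]\\
&=\sum_b\big[\tilde I(\hat H_b;\mathbf Y^{b-1}\mid S,K,\hat H_{b+1}^B)+\tilde I(\mathbf X_b;\mathbf Y_b\mid V_b)\big].
\end{aligned}$$

Put $D_b=\tilde{\mathbb E}\,D(\tilde{\mathbb P}_{\hat H_b|V_b}\,\|\,\mathcal{CN}(H_b,s))$. Then

$$D_b=\tilde I(\hat H_b;\mathbf Y^{b-1}\mid S,K,\hat H_{b+1}^B)+\tilde{\mathbb E}\,D\big(\tilde{\mathbb P}_{\hat H_b|S,K,\hat H_{b+1}^B}\,\|\,\mathcal{CN}(H_b,s)\big).$$

The last terms sum to $\tilde{\mathbb E}D(\tilde{\mathbb P}_{\hat{\mathbf H}|S,K}\|\mathbb P_{\hat{\mathbf H}|S,K})$, which is at most $\ell$. Therefore

$$\tilde I(\hat{\mathbf H};\mathbf Y\mid S,K)\ge\sum_b\big[\tilde I(\mathbf X_b;\mathbf Y_b\mid V_b)+D_b\big]-\ell .$$

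Given $V_b$, the variable $N_b$ is a function of $\hat H_b$, and this function maps $\mathcal{CN}(H_b,s)$ to $\mathcal N(0,1)$. By data processing we may apply Lemma 3 conditionally on $V_b$. Where $a(H_b)=0$, the required inequality is trivial. With

$$\xi_b=a(H_b)N_b-\sigma^2\theta(H_b),$$

we obtain

$$\tilde I(\hat{\mathbf H};\mathbf Y\mid S,K)\ge\sum_b\tilde{\mathbb E}\big[F_{H_b}(\mathbf X_b)+k\xi_b\chi_1(\mathbf X_b)-2(a(H_b)N_b-\eta)^+\big]-\ell. \tag{11}$$

*5) The final bound.* The terms $F_{H_b}$ cancel when (11) is subtracted from (10). The difference is at most $g_0\tilde{\mathbb E}\|\mathbf X\|^2+\tilde{\mathbb E}T+\ell$, where

$$T=\sum_b\big[d\Gamma(H_b)-\Lambda(H_b)+2(a(H_b)N_b-\eta)^+\big]-k\sum_b\xi_b\chi_1(\mathbf X_b).$$

We evaluate $T$ under the original law $\mathbb P$. The first sum has i.i.d. terms with variance at most $c$. For the second, condition on $(S,\Omega,\hat{\mathbf H})$. This fixes $\mathbf X$, and the $\xi_b$ are then independent and centred by Lemma 4(c). Since $\chi_1\le2$ and $\mathbb E\xi_b^2\le c$, we get $\operatorname{Var}T\le cn$.

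By (9), $\mathbb E(aN-\eta)^+\le\mathbb E[|N|\mathbb 1\{|N|>s^{-1/12}\}]=O(s)$. Lemma 4(b) now gives

$$\mathbb ET\le n\,[\mathbf C-g_0P-\kappa L(s)+cs].$$

By Cauchy–Schwarz, $\tilde{\mathbb E}T\le\mathbb ET+\sqrt{\operatorname{Var}T/\alpha}$. Substitution in (8) yields

$$\begin{aligned}\ln M\le{}& n[\mathbf C-\kappa L(s)+cs]+g_0\big(\tilde{\mathbb E}\|\mathbf X\|^2-nP\big)\\&+c\sqrt{n/\alpha}+2\ln\frac1\alpha+\frac1\nu\ln\frac1\delta-n\ln(1-\nu).\end{aligned} \tag{12}$$

Under **PP**, take $P=\bar P$, $\delta=(1-\epsilon)/2$ and $\nu=1/(2\sqrt n)$. The second term is then nonpositive, and $\alpha\ge(1-\epsilon)/(1+\epsilon)$. This proves (2). ∎

The next lemma combines I-MMSE with a Bhattacharyya-type bound on the estimation error. In Lemmas 2 and 3, $\mathbf Z\sim\mathcal{CN}(0,I_d)$ is independent of the other variables.

**Lemma 2.** *Let $\mathbf X\in\mathbb C^d$ have finite second moment, let $\mathbf X'$ be an independent copy, and let $|h|\ge r_0$. Then*

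$$I(\mathbf X;h\mathbf X+\mathbf Z)\ge\mathbb E\big[1-e^{-g_0\|\mathbf X-\mathbf X'\|^2/2}\big]\ge\operatorname{Var}\sqrt{\chi_1(\mathbf X)}.$$

*Proof.* By [12], the mutual information equals $\int_0^{|h|^2}\mathrm{mmse}(t)\,dt$. Here $\mathrm{mmse}(t)$ is the least mean-square error in estimating $\mathbf X$ from $\sqrt t\,\mathbf X+\mathbf Z$.

Let $q_{\mathbf x}$ be the density of $\sqrt t\,\mathbf x+\mathbf Z$, and let $\bar q=\mathbb Eq_{\mathbf X}$. A variance is half the mean squared distance between two independent samples. Applying this to the posterior gives

$$\mathrm{mmse}(t)=\frac12\,\mathbb E\Big[\|\mathbf X-\mathbf X'\|^2\int\frac{q_{\mathbf X}q_{\mathbf X'}}{\bar q}\Big].$$

By Cauchy–Schwarz, the inner integral is at least

$$\Big(\int\sqrt{q_{\mathbf X}q_{\mathbf X'}}\Big)^2=e^{-t\|\mathbf X-\mathbf X'\|^2/2}.$$

Integration over $0\le t\le g_0$ gives the first inequality.

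Now take $t=2g_0$ and $\Psi(\mathbf x)=\sqrt{q_{\mathbf x}}\in L^2$. Then $\|\Psi(\mathbf x)-\Psi(\mathbf x')\|_2^2=\chi_1(\mathbf x-\mathbf x')$. The triangle inequality through $\Psi(0)$ gives

$$\chi_1(\mathbf x-\mathbf x')\ge\big(\sqrt{\chi_1(\mathbf x)}-\sqrt{\chi_1(\mathbf x')}\big)^2 .$$

Taking half the expectation gives the second inequality. ∎

**Lemma 3.** *Let $(\mathbf X,N)$ have any joint law on $\mathbb C^d\times\mathbb R$ with $\mathbb E\|\mathbf X\|^2<\infty$ and $D:=D(P_N\|\mathcal N(0,1))<\infty$. Let $|h|\ge r_0$, $0\le a\le1/4$ and $\eta>0$. Then*

$$(1+\eta)\big[I(\mathbf X;h\mathbf X+\mathbf Z)+D\big]\ge\mathbb E\big[(aN-a^2)\chi_1(\mathbf X)-2a^2\chi_2(\mathbf X)-2(aN-\eta)^+\big].$$

*Proof.* Put $u=\sqrt{\chi_1(\mathbf X)}\in[0,\sqrt2]$ and $v=\mathbb Eu$. Since $(u-v)^2\le2$,

$$\begin{aligned}aNu^2&=av^2N+2avN(u-v)+aN(u-v)^2\\&\le av^2N+a^2v^2N^2+(1+\eta)(u-v)^2+2(aN-\eta)^+ .\end{aligned}$$

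Lemma 2 bounds $\mathbb E(u-v)^2$ by the mutual information.

Let $\beta=a^2v^2\le1/8$. The Donsker–Varadhan inequality and the Gaussian integral give

$$\mathbb E[av^2N+\beta N^2]\le D-\tfrac12\ln(1-2\beta)+\frac{a^2v^4}{2(1-2\beta)}\le D+\beta+2\beta^2+a^2v^4 .$$

The right side is at most $D+a^2v^2+2a^2v^4$. Finally, Jensen's inequality gives $v^2\le\mathbb E\chi_1$ and $v^4\le\mathbb E\chi_1^2\le\mathbb E\chi_2$. ∎

**Lemma 4.** *The functions of step 3 have the following properties.*

*(a) There is a function $\varphi_h$, zero unless $w<x<\rho$, with $\mathbb E\varphi_h(h\mathbf x+\mathbf Z_1)=F_h(\mathbf x)$ and $\|\varphi_h\|_\infty\le cs/x^2$.*

*(b) $|\Lambda|\le c$ and $\mathbb E\Lambda(H)\ge d\kappa L(s)-cs$.*

*(c) $\mathbb E[a(H)N-\sigma^2\theta(H)\mid\hat H]=0$.*

*Proof.* (a) Let $g\ge g_0$ and $0\le\beta\le g_0/2$, and put $\tau=\beta/(g-\beta)\le1$. A Gaussian integral gives

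$$e^{-\beta\|\mathbf x\|^2}=(1+\tau)^d\,\mathbb E\,e^{-\tau\|h\mathbf x+\mathbf Z_1\|^2}.$$

Both $\chi_1$ and $\chi_2$ are fixed linear combinations of such exponentials, with $\beta\in\{0,g_0/4,g_0/2\}$. Replace each exponential in $F_h$ by $(1+\tau)^de^{-\tau\|\mathbf y\|^2}$ to define $\varphi_h(\mathbf y)$. The bound follows from (9).

(b) We have $|\Lambda|\le\|\varphi_h\|_\infty\le cs^{1/3}$. Let $\mathbf X^*\sim\mathcal{CN}(0,\mathcal P(r)I_d)$, so that $h\mathbf X^*+\mathbf Z_1$ has density $Q_h^0$. Hoeffding's lemma gives

$$\Lambda(h)\ge\mathbb EF_h(\mathbf X^*)-\tfrac12\|\varphi_h\|_\infty^2 .$$

The last term has expectation $O\big(s^2\int_w^\rho x^{-4}dx\big)=O(s)$.

By (4), $\mathbb E\chi_1(\mathbf X^*)=2dx/r_0+O(x^2)$ and $\mathbb E\chi_2(\mathbf X^*)=O(x^2)$. Hence, for $2w<x<\rho/2$, (9) gives

$$\mathbb EF_h(\mathbf X^*)=\frac{kd\sigma^2}{2r_0x}+O(s).$$

On the two transition intervals $|\mathbb EF_h(\mathbf X^*)|\le cs/x$, which integrates to $O(s)$. By (5), $\mathbb E\Lambda\ge kd\kappa L(s)-cs$. Since $\eta L(s)=O(s)$, the factor $k$ can be dropped.

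(c) Let $\phi$ be bounded and measurable, and put $\bar\phi(h)=\mathbb E\phi(h+\sqrt sW)$. Differentiating the Gaussian density in the radial direction gives

$$\mathbb E[N\phi(\hat H)\mid H=h]=\sigma\,\partial_r\bar\phi(h).$$

The function $\psi$ is Lipschitz and vanishes at both edges of its annulus. Integration by parts in $r$, in polar coordinates, therefore gives

$$\mathbb E[a(H)N\phi(\hat H)]=\sigma^2\mathbb E[\psi(H)\,\partial_r\bar\phi(H)]=\sigma^2\mathbb E[\theta(H)\bar\phi(H)]=\sigma^2\mathbb E[\theta(H)\phi(\hat H)].$$

This holds for every $\phi$, which proves (c). ∎

## Appendix B: Proof of Theorem 2

*Lower bound.* Use the code of Appendix A at $P=P_\epsilon$, with $t=c'\sqrt{\ln B}$. Put $\beta=B_0/(2B)$. The code's energy never exceeds $(1-\beta)nP_\epsilon$.

The estimate $\hat H_1$ has a density, and the code does not use it. For large $B$, choose a set to which $\hat H_1$ belongs with probability $(1-\epsilon)(1+\beta)<1$. Transmit only if $\hat H_1$ lies in this set.

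Each message then has mean energy at most $(1-\beta^2)n\bar P$. By (7), the error probability is at most

$$\epsilon-(1-\epsilon)\beta+2e^{-t^2/c}+c/\sqrt B .$$

Since $\beta\ge t/(2\sqrt B)$, this is at most $\epsilon$ for large $c'$ and $B$. The rate bound follows from (7) and Lemma 1.

*Upper bound.* In (12), take $P=P_\epsilon$, $\delta=n^{-1/2}$ and $\nu=\sqrt{(\ln n)/n}$. Then $\alpha\ge1-\epsilon-2n^{-1/2}$ for large $n$. Hence

$$\tilde{\mathbb E}\|\mathbf X\|^2\le n\bar P/\alpha\le nP_\epsilon+c_\epsilon\sqrt n .$$

The terms on the second line of (12) total at most $c_\epsilon\sqrt{n\ln n}$. ∎

## Appendix C: Proof of Theorem 3

*Lower bound.* Use the code of Appendix A at $P=\bar E$, with a different halting rule. Halt at the first block $b$ for which the energy stored at its start is less than $J_b$. This enforces **EH**.

Let $\mathcal E_b$ be the energy harvested during block $b$. Halting requires

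$$\max_{B_0<m\le B}\ \sum_{b=B_0+1}^m(J_b-\mathcal E_{b-1})>\sum_{b=1}^{B_0-1}\mathcal E_b .$$

The summands on the left are i.i.d. and centred, with variance at most $c$. By Chebyshev's inequality, the right side exceeds $B_0d\bar E/2$ except with probability $O(1/B_0)$. By Kolmogorov's maximal inequality, the left side exceeds that level with probability at most $cB/B_0^2\le c/t^2$. The decoding analysis is unchanged, and a large constant $t$ completes the proof.

*Upper bound.* Use (12) at $P=\bar E$, with $\delta$ and $\nu$ as for **PP**. By Cauchy–Schwarz,

$$\tilde{\mathbb E}\|\mathbf X\|^2\le\tilde{\mathbb E}\sum_{i\le n}E_i\le n\bar E+\sigma_E\sqrt{n/\alpha}. \qquad ∎$$

## Appendix D: Proof of Theorem 4

1\) For **PP** and **EH**, let $n\to\infty$ in Theorems 1 and 3. Their constant $c$ does not depend on $\epsilon$.

Every **PP** code satisfies **AP**, which gives the lower bound for **AP**. For the upper bound, take $\epsilon<1/2$ and use (12) with $P=\bar P$, $\delta=1/2$ and $\nu=1/(2\sqrt n)$. Then $\tilde{\mathbb E}\|\mathbf X\|^2\le n\bar P/(1-2\epsilon)$. Let $n\to\infty$ and then $\epsilon\downarrow0$.

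2\) For every fixed $\epsilon\in(0,1)$, Theorems 1 and 3 give

$$\mathbf C(\bar P)-R^*=(\kappa(\bar P)+o(1))L(s_n)+o(a_n).$$

Under the first condition, the requested rate is eventually below $R^*$. Discarding the worst messages of an optimal code then gives error probability at most $\epsilon$. Under the second condition, the requested rate is eventually above $R^*$, so the error probability exceeds $\epsilon$. Since $\epsilon$ is arbitrary, both claims follow. ∎

## Appendix E: Proofs of Propositions 1 and 2

Here $\hat A=\sqrt{\gamma\mathcal P(\hat r)}$, with $\gamma$ chosen so that $\mathbb E\hat A^2=\bar P$. Since $\mathcal P$ is Lipschitz, $\gamma=1+O(\sqrt s)$.

### A. Proof of Proposition 1

Use the scheme of Appendix A with this amplitude, and replace $A_b$ by $\hat A_b$ in the decoder. The scores have bounded third moments, and $\mu=\mathbb E\ln(1+g\hat A^2)$. By (7), it suffices to show that

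$$\mathbb E[\ln(1+g\hat A^2)-g_0\hat A^2-\Gamma]\ge-cs .$$

For $x>0$, the integrand equals $\ln(1+y)-y$, where $y=(\hat A^2-\mathcal P(r))/\lambda$. This is at least $-y^2/(1+y)$. We have $y^2\le cs(1+|W|^2)$ and

$$\frac1{1+y}=\frac{\lambda}{g^{-1}+\hat A^2}\le c(1+|W|^2).$$

The last inequality holds because either $\hat r\ge2r_0$, so that $\hat A^2\ge\lambda/2$, or $r\le2r_0+\sqrt s|W|$.

For $x\le0$, the integrand is at least $-(g_0-g)\hat A^2-g_0^2\hat A^4/2$. If $\hat A\ne0$, then both $g_0-g$ and $\hat A^2$ are at most $c\sqrt s|W|$. Thus each range contributes at least $-cs$. ∎

### B. Proof of Proposition 2

By (6),

$$I(\mathbf U;\mathbf Y\mid H)=h(\mathbf Y\mid H)-d\ln(\pi e)-I(\mathbf X;\mathbf Y\mid\mathbf U,H)\le d\,\mathbf C-I(\mathbf X;\mathbf Y\mid\mathbf U,H).$$

Condition on $H=h$ with $\sqrt s\le x\le\rho$, and put $A=\sqrt{\gamma\mathcal P(r)}$. Then

$$|\hat A-A|\le\frac{|\hat A^2-A^2|}{A}\le c\sqrt{s/x}\,|W| .$$

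Apply the first inequality of Lemma 2 given $\mathbf U$, and use $1-e^{-t}\ge t-t^2/2$. This gives

$$I(\mathbf X;\mathbf Y\mid\mathbf U,H=h)\ge dg_0\operatorname{Var}(\hat A\mid H=h)-cs^2/x^2 .$$

Next,

$$|\mathcal P(\hat r)-\mathcal P(r)-\mathcal P'(r)(\hat r-r)|\le c(\hat r-r)^2/x .$$

This follows from Taylor's theorem if $|\hat r-r|\le x$, and from the Lipschitz property otherwise. Together with (3), it gives

$$\hat A-A=\frac{\hat A^2-A^2-(\hat A-A)^2}{2A}=\frac{\gamma\mathcal P'(r)}{2A}\,\sigma N+O\big(s|W|^2x^{-3/2}\big).$$

By Cauchy–Schwarz, $\operatorname{Var}(\hat A\mid H)\ge(\mathbb E[\hat AN\mid H])^2$. Using (4), we obtain

$$I(\mathbf X;\mathbf Y\mid\mathbf U,H=h)\ge\frac{d\sigma^2}{2r_0x}-c\Big(s+\frac{s^{3/2}}{x^2}\Big).$$

Integrate over $\sqrt s\le x\le\rho$ using (5). The result is $I(\mathbf X;\mathbf Y\mid\mathbf U,H)\ge\frac32d\kappa L(s)-cs$. ∎
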